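\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}

\begin{document}

\title{Output-Sensitive Reporting of Optimal $k$-Means Clusterings in 1D}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of $n$ points on the line can be stored in $O(n)$ space so that an optimal
$k$-Means clustering is reported in $O(n)$ time for any requested $k$. The answer,
however, consists of only $k$ intervals. We ask how much space is needed to report
it faster. We show that linear space suffices for query time
$O(\sqrt{nk}\lg^2 n)$, and that $O(n^{4/3}\lg^4 n)$ space suffices for the optimal
query time $O(k)$. This is less space than it takes to list the clusters: the optimal
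clusterings of a geometric progression contain $\Omega(n^{3/2}/\sqrt{\lg n})$
distinct clusters. In general, space $S$ gives query time
$O((k+n\sqrt{k/S})\lg^2 n)$. The data structures use only the Monge property of the
cluster cost, so they also handle $k$-Medians and every Bregman Divergence. For
general Monge costs we prove an unconditional lower bound that matches the whole
trade-off up to polylogarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The $k$-Means problem asks for $k$ centroids that minimize the sum of squared
distances from $n$ given points to their nearest centroid. It is NP-hard already in
the plane \cite{MNV}. On the line it is solvable in polynomial time, because an
optimal clustering cuts the sorted input into $k$ intervals.

The number of clusters is often not known when the data is collected, and the same
data may later be needed at many resolutions. This leads to the \emph{reporting
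problem}: preprocess the points once, so that for any query $k$ the boundaries of an
optimal $k$-Means clustering can be returned quickly. A table of all $n$ answers has
size $\Theta(n^2)$ and query time $O(k)$. At the other extreme, Gr\o nlund, Larsen,
Mathiasen, Nielsen, Schneider and Song \cite{GLM} give a data structure with $O(n)$
space and $O(n)$ query time, which reads the entire input at every query.

We study what lies between these two. Can linear space give a query time far below
$n$ whenever $k$ is far below $n$? How much space does query time $O(k)$ require? If
the optimal clusterings were nested, one tree would settle both questions. They are
not nested, and passing from $k$ to $k+1$ may move every boundary.

\subsection{Earlier Work}
Wu \cite{Wu} computes the optimal costs for $1,\dots,k$ clusters in $O(kn)$ time. A
single $k$ can be handled faster, as a shortest path problem with a prescribed number
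of edges in a Monge graph. After work of Aggarwal, Schieber and Tokuyama \cite{AST},
Schieber \cite{Schieber} and Wan \cite{Wan}, Chi and Lian \cite{CL} recently reached
$O(n\lg n)$ time. These algorithms charge a penalty per cluster, since for a known
penalty the problem takes only linear time \cite{Wilber}. The data structure of
\cite[Section 3]{GLM} stores a suitable penalty for each $k$. It is the closest
earlier work, and we know of no improvement on it.

Two other results are related. For the $k$-Center objective on the line, Abrahamsen
et al.\ \cite{ABB} answer queries in $O(k^2\lg^2 n)$ time from the sorted array alone.
That objective is a maximum rather than a sum, and a candidate value for it can be
tested greedily. Axiotis and Tzamos \cite{AT} prove an $\Omega(n^{3/2})$ time bound
for computing optimal $k$-edge paths to all destinations in a Monge graph. Our
destination is fixed, and our lower bound allows unlimited preprocessing.

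\subsection{Our Contribution}
Our main result is a trade-off. With $O(S)$ words in addition to the prefix sums of
the input, an optimal clustering can be reported in $O(k)$ time if $k\le\sqrt S$, and
otherwise in
\[
  O\bigl((k+n\sqrt{k/S})\lg^2 n\bigr)
\]
time (Theorem~\ref{thm:tradeoff}). A variant reaches query time $O(k)$ for all $k$
(Theorem~\ref{thm:optimal}). Queries are exact and deterministic, and the bounds on
space and query time hold in the worst case.

\begin{center}
\begin{tabular}{llll}
\hline
 & Space & Query time & Preprocessing time\\
\hline
Table of all answers & $O(n^2)$ & $O(k)$ & $O(n^2)$\\
Gr\o nlund et al.\ \cite{GLM} & $O(n)$ & $O(n)$ & $O(n^2)$\\
Theorem~\ref{thm:tradeoff}, $S=n$ & $O(n)$ & $O(\min\{n,\sqrt{nk}\lg^2 n\})$ & $O(n^2)$ expected\\
Theorem~\ref{thm:optimal} & $O(n^{4/3}\lg^4 n)$ & $O(k)$ & $n^2\lg^{O(1)}n$ expected\\
\hline
\end{tabular}
\end{center}

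Like the $k$-Means algorithms above, our data structures treat the cluster cost as a
black box with the Monge property. In this setting the trade-off is optimal up to
polylogarithmic factors, even against randomized queries (Theorem~\ref{thm:lower}).
In particular, query time $O(k)$ requires $\Omega(n^{4/3})$ bits. The hard instances
are Monge costs, and we do not claim that they arise from point sets.

One might hope to get the same bounds by storing only once each cluster that several
answers share. We show that this fails for ordinary unweighted $k$-Means: the number
of distinct clusters can be $n^{3/2}$ up to a factor $O(\sqrt{\lg n})$
(Theorem~\ref{thm:count}).

Our approach is to store just enough to confine the boundaries to a small set of
candidates, and to run the linear time algorithm on that set. For each $k$ we give
every position a real \emph{phase}, which grows by about one per cluster. The integer
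part of the phase difference of two positions turns out to be monotone in $k$, so it
can be stored cheaply for all $k$ at once. We do this for randomly sampled pairs, and
a query finds the candidates by descending through a tree of samples. The descent is
in the spirit of fractional cascading \cite{CG} and of geometric random sampling
\cite{CS}.

\section{1D $k$-Means as a Shortest Path Problem - A Review}
\label{sec:review}
Let $x_1\le\dots\le x_n$ be the input, with $n\ge2$. Form a graph on the vertices
$0,\dots,n$ with an edge $(a,b)$ for all $a<b$. Its weight $w(a,b)$ is the cost of the
cluster $x_{a+1},\dots,x_b$. Prefix sums give this cost and the centroid in constant
time, and the weights have the \emph{Monge property} \cite{Wu,GLM}:
\begin{equation}
  w(a,b)+w(a',b')\le w(a,b')+w(a',b)\qquad\text{for } a\le a'<b\le b'.
  \label{eq:monge}
\end{equation}
A \emph{$k$-path} is a path from $0$ to $n$ with $k$ edges, and we identify it with
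its vertex set. Optimal clusterings correspond to $k$-paths of minimum weight
$\OPT_k$. Until Section~\ref{sec:count} we use nothing about $w$ except
\eqref{eq:monge} and constant time evaluation. A word holds a cost or $O(\lg n)$
bits, and arithmetic on words takes constant time.

Adding a \emph{penalty} $\lambda\in\R$ to every edge preserves \eqref{eq:monge}, and
so does passing to an induced subgraph. Let $D_\lambda(y)$ be the distance from $0$
to $y$ under penalty $\lambda$. For $y\ge1$ let $\pi_\lambda(y)$ be the smallest
$a<y$ minimizing $D_\lambda(a)+w(a,y)$. This is the parent function of a shortest path
tree rooted at $0$. Put $\lambda_k=\OPT_k-\OPT_{k+1}$ for $k<n$, and
$\lambda_n=\lambda_{n-1}$. We use the following known results.

\begin{Theorem}
\label{thm:known}
In a Monge graph on $n+1$ vertices:
\begin{enumerate}
\item[(a)] All of $\OPT_1,\dots,\OPT_n$ can be computed in $O(n^2)$ time \cite{Wu}.
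An optimal $k$-path for one $k$ can be computed in $O(n\lg n)$ time \cite{CL}.
\item[(b)] Every optimal $k$-path is a shortest path under penalty $\lambda_k$
\cite{AST,Wan}.
\item[(c)] Given $\lambda$, the function $\pi_\lambda$ can be computed in $O(n)$
time. If some shortest path from $0$ to $n$ under penalty $\lambda$ has $k$ edges,
then such a path can be found in $O(n)$ time (\cite{Wilber,AST}; see
\cite[Sections 3 and 4]{Wan}).
\end{enumerate}
\end{Theorem}

The next lemma is a standard consequence of \eqref{eq:monge}; compare
\cite[Section 3]{Wan}.

\begin{lemma}
\label{lem:monotone}
The parent $\pi_\lambda(y)$ is nondecreasing in $y$ and nonincreasing in $\lambda$.
The depth $d_\lambda(y)$ of $y$ in the tree is nondecreasing in $y$.
\end{lemma}
\begin{proof}
Suppose $y<y'$ and $a=\pi_\lambda(y')<a'=\pi_\lambda(y)$. Then
$D_\lambda(a)+w(a,y)>D_\lambda(a')+w(a',y)$ and
$D_\lambda(a')+w(a',y')\ge D_\lambda(a)+w(a,y')$. The sum of these contradicts
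\eqref{eq:monge}. So $\pi_\lambda$ is nondecreasing, and by induction so is
$d_\lambda$.

As a function of $\lambda$, the distance $D_\lambda(y)$ is a minimum of finitely many
linear functions, with derivative $d_\lambda(y)$ except at finitely many points. For
$\lambda>\lambda'$ it follows that
$D_\lambda(a)-D_{\lambda'}(a)=\int_{\lambda'}^{\lambda}d_\tau(a)\,d\tau$ is
nondecreasing in $a$. Adding a nondecreasing function of $a$ to
$D_{\lambda'}(a)+w(a,y)$ cannot move its smallest minimizer to the right.
\end{proof}

We need one tree for each $k$. Ties are an obstacle, since a single penalty may serve
many values of $k$. We remove them by a perturbation.

\begin{lemma}
\label{lem:trees}
There are trees $T_1,\dots,T_n$ on $\{0,\dots,n\}$, rooted at $0$, with the following
properties. The parent $p_k(y)<y$ of $y$ in $T_k$ is nondecreasing in both $y$ and
$k$, and the path $B_k$ from $0$ to $n$ in $T_k$ is an optimal $k$-path. The trees can
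be computed in $O(n^2)$ expected time.
\end{lemma}
\begin{proof}
Draw $\rho_1,\dots,\rho_n$ independently and uniformly from $\{1,\dots,2n^2\}$, and
replace $w(a,b)$ by $w(a,b)+\varepsilon\rho_b$. This preserves \eqref{eq:monge}. For
sufficiently small $\varepsilon>0$, an optimal $k$-path for the new weights is also
optimal for the old ones. We simulate $\varepsilon$ by comparing pairs
lexicographically. The isolation lemma \cite{MVV} says that under independent uniform
weights from $\{1,\dots,W\}$, a nonempty family of subsets of an $n$-set has a unique
lightest member with probability at least $1-n/W$. So with probability at least $1/2$
the new weights have a unique optimal $k$-path for every $k$.

In that case the new optimal costs are strictly convex in $k$. To see this, apply the
usual path swap \cite{AST,Wan} to the optimal paths $(a_0,\dots,a_{k-1})$ and
$(b_0,\dots,b_{k+1})$. Take the least $i\ge1$ with $b_{i+1}\le a_i$, so that
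$a_{i-1}<b_i<b_{i+1}\le a_i$. By \eqref{eq:monge}, the $k$-paths
\[
 (a_0,\dots,a_{i-1},b_{i+1},\dots,b_{k+1})\quad\text{and}\quad
 (b_0,\dots,b_i,a_i,\dots,a_{k-1})
\]
together weigh no more than the two original paths. They differ in their $i$'th
vertex, so at least one of them is not optimal. This gives strict convexity.

We test strict convexity using Theorem~\ref{thm:known}(a), and redraw if it fails.
Once it holds, we can choose penalties $\tau_1>\dots>\tau_n$ such that every shortest
path from $0$ to $n$ under $\tau_k$ has exactly $k$ edges. Let $p_k=\pi_{\tau_k}$,
computed for the new weights, and apply Lemma~\ref{lem:monotone} and
Theorem~\ref{thm:known}(c).
\end{proof}

The perturbation serves only to choose the trees. From now on $w$ and $\lambda_k$
refer to the original weights.

\section{Faster Reporting Data Structures}
\label{sec:upper}

\subsection{Phases}
\begin{definition}
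Number the vertices of $T_k$ by $0,\dots,n$ in preorder, visiting children in
increasing order. If $y$ has depth $d(y)$ and number $\mathrm{pre}(y)$, its
\emph{phase} is
\[
  \varphi_k(y)=d(y)+\frac{\mathrm{pre}(y)}{n+1}.
\]
For any two vertices let $F_k(y,z)=\lfloor\varphi_k(z)-\varphi_k(y)\rfloor$. The
\emph{height} of $y$ is $h_k(y)=F_k(y,n)$.
\end{definition}

The phases have distinct fractional parts, so $F_k(z,y)=-F_k(y,z)-1$ for $y\ne z$.

\begin{lemma}
\label{lem:phase}
The function $\varphi_k$ is strictly increasing, and $h_k(y)=|B_k\cap[y,n)|$. For all
$y\le z$ and $K\le n$,
\begin{equation}
  0\le F_1(y,z)\le F_2(y,z)\le\dots\le F_K(y,z)\le|B_K\cap[y,z)|.
  \label{eq:chain}
\end{equation}
\end{lemma}
\begin{proof}
Since $p_k$ is nondecreasing, depth is nondecreasing, and by induction on the depth,
vertices of equal depth are visited in increasing order. Hence $\varphi_k$ is strictly
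increasing.

We claim that for $y\le z$, the value $F_k(y,z)$ is the number of proper ancestors of
$z$ that are at least $y$. Let $j=d(z)-d(y)$. If $j=0$, both quantities are zero.
Otherwise let $a$ be the ancestor of $z$ at the depth of $y$. The $j-1$ proper
ancestors deeper than $a$ exceed $y$, and those shallower than $a$ are less than $y$.
So the count is $j$ if $a\ge y$, and $j-1$ if $a<y$. In the first case
$\mathrm{pre}(y)\le\mathrm{pre}(a)<\mathrm{pre}(z)$, so $F_k(y,z)=j$. In the second
case $y$ is visited after the whole subtree of $a$, so $F_k(y,z)=j-1$. This proves the
claim, and $z=n$ gives the formula for $h_k$.

The parent is nondecreasing in both the vertex and $k$. By induction on $i$, if $z$
has an $i$'th ancestor in $T_k$, then it has one in $T_{k+1}$, and the latter is at
least as large. The claim now gives $F_k(y,z)\le F_{k+1}(y,z)$. Finally,
$\lfloor s\rfloor+\lfloor t\rfloor\le\lfloor s+t\rfloor$ gives
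$F_K(y,z)\le h_K(y)-h_K(z)=|B_K\cap[y,z)|$.
\end{proof}

By \eqref{eq:chain}, the $K$ values $F_1(y,z),\dots,F_K(y,z)$ can be stored in
$O(1+|B_K\cap[y,z)|)$ words, by listing the values of $k$ at which they change. We
call this list the \emph{history} of the pair. Binary search retrieves any value in
$O(\lg n)$ time.

\subsection{A Tree of Samples}
\label{sec:samples}
We build a structure that answers the queries $k\le K$. It has two further integer
parameters $g,r\ge1$. The \emph{grid points} are the multiples of $g$ in $[0,n)$. The
\emph{block} of a grid point $y$ is the set of vertices in $[y,\min\{y+g,n\})$. We
split the grid points into $m=O(K)$ groups, each consisting of at most $r$ consecutive
grid points. The groups, in order, are the leaves of a balanced binary tree with
$H=O(\lg n)$ levels. We speak of \emph{nodes} of this tree and \emph{vertices} of the
graph.

For a node $v$, let $G_v$ be the set of grid points below it, and let
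$\ell_v=|B_K\cap[\min G_v,\max G_v)|$. The numbers $\ell_v$ sum to at most $K$ over
each level, and also over the leaves. Each internal node gets a \emph{sample} $Z_v$,
the set of outcomes of $r$ uniform draws from $G_v$. All draws are independent. For a
leaf we put $Z_v=G_v$. The same samples serve all $k\le K$.

Fix $k$, and consider the periodic set
\[
  \Lambda_v=\{\varphi_k(z)+j : z\in Z_v,\ j\in\Z\}.
\]
We represent its elements by the pairs $(z,j)$. We assign an interval
$[\alpha_v,\beta_v]$ to every node, from the top down. If $v$ has parent $u$, then
\[
  \alpha_v=\max\{s\in\Lambda_v: s\le\alpha_u\},\qquad
  \beta_v=\min\{s\in\Lambda_v: s\ge\beta_u\}.
\]
For the root we use the same rule with $\alpha_u=\beta_u=\varphi_k(n)$. Every interval
contains $\varphi_k(n)$. So for a grid point $y$ in a leaf $v$, the estimates
\[
  h^-(y)=\lfloor\alpha_v-\varphi_k(y)\rfloor,\qquad
  h^+(y)=\lfloor\beta_v-\varphi_k(y)\rfloor
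\]
satisfy $h^-(y)\le h_k(y)\le h^+(y)$. We call $y$ \emph{uncertain} for $k$ if
$h^-(y)<h^+(y)$.

\begin{lemma}
\label{lem:uncertain}
With probability at least $1/2$, for every $k\le K$ the number of uncertain grid points
is $O(m\lg n)$.
\end{lemma}
\begin{proof}
Fix $k$. If $y$ is uncertain, then $\varphi_k(y)+\Z$ meets the interval of its leaf.
So there is a node $v$ with $y\in G_v$, and with parent $u$, such that
$\varphi_k(y)+\Z$ meets $[\alpha_v,\alpha_u]$ or $[\beta_u,\beta_v]$. We count the
pairs $(v,y)$ of the first kind. The second kind is symmetric.

Reveal the samples from the top down. When we reach $v$, the value $\alpha_u$ is fixed.
Sort the points $y\in G_v$ by the fractional part $\delta(y)$ of
$\alpha_u-\varphi_k(y)$. These fractional parts are distinct, and
$\alpha_v=\alpha_u-\min_{z\in Z_v}\delta(z)$. Hence $v$ contributes $Y_v+1$ pairs,
where $Y_v$ is the number of points that precede the first sampled point in this order.
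At a leaf $Y_v=0$. At every node, conditioned on all earlier samples,
\[
  \Pr[Y_v\ge x]\le e^{-xr/|G_v|}\qquad\text{for all }x\ge0 .
\]
Let $\theta_v=|G_v|/(rm)$. Then $\theta_v\le1$ and $\sum_v\theta_v\le H$. By comparison
with an exponential random variable, the conditional expectation of $e^{Y_v/(2m)}$ is
at most $(1-\theta_v/2)^{-1}\le e^{\theta_v}$. Therefore
$\mathbb{E}\exp(\sum_vY_v/(2m))\le e^H$, and Markov's inequality gives
\[
  \Pr\Bigl[\sum_vY_v>2m\bigl(H+\ln(4K)\bigr)\Bigr]\le\frac1{4K}.
\]
There are fewer than $2m$ nodes. A union bound over the two kinds and the $K$ values of
$k$ finishes the proof.
\end{proof}

We redraw the samples until this bound holds. The intervals cannot be stored for all
$v$ and $k$, as that would take $\Theta(mK)$ words. The next lemma recovers them from
histories.

\begin{lemma}
\label{lem:descent}
There is a structure of $O(r^2K\lg n)$ words that, given $k\le K$, finds the pairs
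representing $\alpha_v$ and $\beta_v$ for all nodes $v$ in $O(m\lg^2n)$ time.
Afterwards $h^-(y)$ and $h^+(y)$ can be evaluated in $O(\lg n)$ time for any grid
point $y$.
\end{lemma}
\begin{proof}
Store the interval of the root for each $k\le K$. For each node $v$, store the
histories of all pairs in $Z_v\times Z_v$. If $v$ has parent $u$, also store those of
all pairs in $Z_v\times Z_u$. By \eqref{eq:chain}, the total size is
$O(K+r^2\sum_v(\ell_v+1))=O(r^2K\lg n)$. The histories let us compare an element of
$\Lambda_v$ with an element of $\Lambda_v$ or $\Lambda_u$ in $O(\lg n)$ time, because
\begin{equation}
  \varphi_k(z)+j\le\varphi_k(z')+j'\iff j-j'\le F_k(z,z').
  \label{eq:compare}
\end{equation}

We also need $\Lambda_v$ in sorted order. Let $z_0=\min Z_v$. The elements of
$\Lambda_v$ in the period $[\varphi_k(z_0)+j,\varphi_k(z_0)+j+1)$ are the pairs
$(z,\,j-F_k(z_0,z))$ with $z\in Z_v$, and their order does not depend on $j$. Consider
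the array that lists $Z_v$ in this order. By \eqref{eq:compare}, the relative order of
$z$ and $z'$ is determined by $F_k(z_0,z)$, $F_k(z_0,z')$ and $F_k(z,z')$. As $k$ runs
from $1$ to $K$, it therefore changes at most $3\ell_v$ times. So the rank of each $z$
changes at most $3r\ell_v$ times, and the cells of the array change at most
$3r^2\ell_v$ times in total. We store with each cell the list of its changes, as in the
fat node method \cite{DSST}. This fits in the space bound, and any cell can be read for
any $k$ in $O(\lg n)$ time.

Suppose $\alpha_u$ is represented by $(y,i)$. It lies in period $i+F_k(z_0,y)$. A
binary search over this period and its two neighbours finds $\alpha_v$ in $O(\lg^2n)$
time, and $\beta_v$ is found in the same way. Finally, if $v$ is a leaf and $\alpha_v$
is represented by $(z,j)$, then
\begin{equation}
  h^-(y)=F_k(y,z)+j\qquad\text{for }y\in G_v.
  \label{eq:leaf}
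\end{equation}
This takes one lookup, since $Z_v=G_v$. The same holds for $h^+$.
\end{proof}

\paragraph{Answering a Query.}
We \emph{keep} the block of a grid point $y$ if $y$ is the last point of its leaf, or
if $h^+(y)>h^-(y+g)$. Within a leaf $v$, the functions $h^-$ and $h^+$ are
nonincreasing. Each takes at most $\ell_v+2$ values there, since by \eqref{eq:chain}
the phase varies by less than $\ell_v+1$ on $G_v$. The \emph{step list} of such a
function gives its values and the positions at which they change.

\begin{lemma}
\label{lem:finish}
Given $\lambda_k$ and the step lists of $h^-$ and $h^+$ in all leaves, an optimal
$k$-path can be found in $O(K+g(k+m\lg n))$ time.
\end{lemma}
\begin{proof}
If the block of $y$ is not kept, then
$h_k(y)\le h^+(y)\le h^-(y+g)\le h_k(y+g)$, so by Lemma~\ref{lem:phase} it contains no
vertex of $B_k$. If it is kept, then it is the last of its leaf, or it contains a
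vertex of $B_k$, or one of $y$ and $y+g$ is uncertain. By Lemma~\ref{lem:uncertain},
$O(k+m\lg n)$ blocks are kept.

The step lists cut a leaf $v$ into $O(\ell_v+1)$ runs on which both estimates are
constant. The test for keeping a block has the same outcome at all points of a run
except possibly the last. So the kept blocks can be listed in order, in time $O(K)$
plus their number.

The kept blocks and the vertex $n$ induce a Monge graph with $O(g(k+m\lg n))$ vertices
that contains $B_k$. By Theorem~\ref{thm:known}(b), $B_k$ is a shortest path in this
graph under penalty $\lambda_k$. Theorem~\ref{thm:known}(c), applied to this graph,
returns a $k$-path of the same weight.
\end{proof}

\paragraph{Construction Time.}
We store $\lambda_1,\dots,\lambda_K$ with the structure. Given the trees $T_k$, we
process $k=1,\dots,K$ in turn. Computing the phases takes $O(n)$ time. Counting the
uncertain points and extending the histories and arrays takes $O(mr^2)$ time. The
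expected number of attempts is at most two, so the expected construction time is
$O(K(n+mr^2))$.

\subsection{$O(\sqrt{nk}\lg^2n)$ Time in Linear Space, and the General Trade-off}
The \emph{scales} are the number $n$ and the powers of two below it. A query $k$ uses
the smallest scale $K\ge k$, so $K<2k$.

\begin{Theorem}
\label{thm:tradeoff}
For every $S\ge1$ there is a data structure of $O(S)$ words that, with access to $w$,
reports an optimal $k$-Means clustering in $O(k)$ time if $k\le\sqrt S$, and in
$O((k+n\sqrt{k/S})\lg^2n)$ time otherwise. It can be built in $O(n^2)$ expected time.
In particular, $O(n)$ space in total gives query time
$O(\min\{n,\sqrt{nk}\lg^2n\})$.
\end{Theorem}
\begin{proof}
Store $B_k$ explicitly for $k\le\sqrt S$. For each scale $K$ let
\[
  r=\left\lfloor\frac{\min\{\sqrt{S/K},\,n/K\}}{\lg n}\right\rfloor .
\]
If $r=0$, the claimed query time is $\Omega(n\lg n)$, and we solve the problem from
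scratch by Theorem~\ref{thm:known}(a). Otherwise let $g=\lceil n/(Kr)\rceil$, which is
at most $2n/(Kr)$. There are at most $Kr$ grid points, and we split them into $m\le K$
groups. The structure of Section~\ref{sec:samples} takes $O(r^2K\lg n)=O(S/\lg n)$
words, and it is built in $O(Kn+n^2/\lg^2n)$ expected time. Summing over the
$O(\lg n)$ scales gives the bounds on space and preprocessing.

A query first applies Lemma~\ref{lem:descent}. The step lists have $O(K)$ entries in
total, and each entry is found by binary search in $O(\lg^2n)$ time. With
Lemma~\ref{lem:finish}, the query time is
\[
  O(K\lg^2n+gK\lg n)=O\Bigl(K\lg^2n+\frac{n\lg n}{r}\Bigr)
  =O\bigl((K+n\sqrt{K/S})\lg^2n\bigr).
\]
For $S=n$ we also store all the $\lambda_k$, and use the $O(n)$ time query of
\cite{GLM} when its bound is smaller.
\end{proof}

\subsection{$O(k)$ Time in $O(n^{4/3}\lg^4n)$ Space}
With $S=n^{4/3}$, Theorem~\ref{thm:tradeoff} gives query time $O(k\lg^2n)$ for all
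$k$. To remove the logarithms from the query time, we use fewer leaves and tabulate the
step lists.

\begin{Theorem}
\label{thm:optimal}
There is a data structure of $O(n^{4/3}\lg^4n)$ words that reports an optimal $k$-Means
clustering in $O(k)$ time for every $k$. It can be built in $n^2\lg^{O(1)}n$ expected
time.
\end{Theorem}
\begin{proof}
Let $\ell=\lceil\lg^2n\rceil$. Store $B_k$ explicitly for $k\le n^{2/3}\ell$, in
$O(n^{4/3}\ell^2)$ words. For each scale $K>n^{2/3}\ell$, let $g=1$ and
$r=\lceil n\ell/K\rceil$. Form the groups from left to right, closing a group when it
has $r$ points or contains $\ell$ vertices of $B_K$. Then $m=O(K/\ell)$, and
$\ell_v\le\ell$ at every leaf.

Let $v$ be a leaf and $z\in G_v$. The function $y\mapsto F_k(y,z)$ on $G_v$ has a step
list of length $O(\ell)$. By \eqref{eq:chain}, this function changes for at most
$r\ell$ values of $k\le K$. Store the step list of every version, sorted by $k$. Over
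all $v$ and $z$ this takes $O(mr^2\ell^2)=O(n^2\ell^3/K)$ words, which also bounds the
space in Lemma~\ref{lem:descent}. The sum over the scales is $O(n^{4/3}\ell^2)$. The
construction time is $O(K(n+mr^2))=n^2\lg^{O(1)}n$ per scale.

A query applies Lemma~\ref{lem:descent} in $O(m\lg^2n)=O(K)$ time. By
\eqref{eq:leaf}, the step lists of $h^-$ and $h^+$ are stored lists with a constant
added to their values. They are retrieved in $O(m(\lg n+\ell))=O(K)$ time.
Lemma~\ref{lem:finish} then takes $O(K)$ time.
\end{proof}

\subsection{Other Distance Measures}
Weighted $k$-Means, $k$-Medians, and clustering with any Bregman Divergence all have
cluster costs that satisfy \eqref{eq:monge}. These costs can be evaluated in constant
time from $O(n)$ prefix sums \cite{GLM}, provided in the Bregman case that the
generating function and its derivative take constant time.
Theorems~\ref{thm:tradeoff} and~\ref{thm:optimal} therefore hold for all of these
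problems.

\section{A Matching Lower Bound for Monge Costs}
\label{sec:lower}
We use the model of systematic data structures \cite{GM}. A \emph{scheme} reads a Monge
graph, computes for as long as it likes, and writes an index of $A$ bits. A query sees
the index for free. It pays one unit of time for each \emph{probe} of a weight $w(a,b)$
and for each vertex that it outputs. The scheme may use shared random bits, and each
query must be answered correctly with probability at least $2/3$.

We first construct many edge-disjoint paths, each optimal for its own $k$. We then hide
an independent secret in many of their edges.

\subsection{Many Disjoint Optimal Paths}
Let $q\ge2$ and $K\ge24q^2$ be integers, and let $P=Kq$. We consider paths on the
\emph{sites} $0,\dots,P$. For each even $L\in[q,2q]$, let $c_L$ be the largest integer
with $c_L\equiv P\pmod L$ and $c_L(L+1)\le P$. For $0\le i<q$ define
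\[
  J_{L,i}=[\,iL,\ c_L(L+1)-iL^2\,].
\]
This interval has length $(c_L-iL)(L+1)$, and the two remaining pieces of $[0,P]$ have
lengths divisible by $L$. Let $\Pi_{L,i}$ be the path that crosses $J_{L,i}$ in
\emph{long} steps of length $L+1$, and the rest of $[0,P]$ in steps of length $L$. Its
number of long steps is
\[
  c_L-iL>\frac{P}{L+1}-qL\ge\frac K3-2q^2\ge\frac K4,
\]
and its total number of steps $k_{L,i}$ lies in $[K/3,K]$. There are $R\ge q^2/2$ such
paths. No two share a long step, because the length of the step determines $L$, and its
left end is congruent to $-i$ modulo $L+1$.

If $s'-s=L+1$ for an even $L\in[q,2q]$, let
$u(s,s')=-\sum_{j=0}^{q-1}|[s,s']\cap J_{L,j}|$, where $|\cdot|$ denotes length. For
all other pairs of sites let $u(s,s')=0$.

\begin{lemma}
\label{lem:skeleton}
Let $k=k_{L,i}$. Among the sequences $0=s_0\le s_1\le\dots\le s_k=P$ that minimize
$\sum_j(s_j-s_{j-1})^2$, the path $\Pi_{L,i}$ is the unique one that minimizes
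$\sum_ju(s_{j-1},s_j)$.
\end{lemma}
\begin{proof}
The first sum is minimized exactly when the step lengths differ by at most one, that
is, when they are a permutation of the step lengths of $\Pi_{L,i}$. For such a
sequence let $U$ be the union of its long steps, so $|U|=|J_{L,i}|$. Steps of the even
length $L$ contribute nothing to the second sum, which is therefore
\[
  -\sum_j|U\cap J_{L,j}|\ \ge\ -\sum_j\min\{|J_{L,i}|,|J_{L,j}|\}.
\]
The intervals $J_{L,j}$ are nested, so equality holds for $U=J_{L,i}$. Equality in the
term $j=i$ forces $U=J_{L,i}$, and this determines the sequence.
\end{proof}

\subsection{Hiding Secrets in the Edges}
\emph{Mark} the first $\kappa=\lceil K/8\rceil$ long steps of each path $\Pi_{L,i}$.
There are $M=R\kappa$ marked steps, and on its path each is followed by another long
step. Suppose $t=\lfloor n/P\rfloor\ge1$. Assign the vertices $0,\dots,n$ to the sites
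in order, so that sites $0$ and $P$ get one vertex each and every other site gets at
least $t$. Write $s_a$ for the site of vertex $a$, and $z_a\in\{0,1,\dots\}$ for its
rank within that site.

Let $\nu$ assign a \emph{secret} in $\{0,\dots,t-1\}$ to each marked step. Put
$\chi(a,b)=1$ if $(s_a,s_b)$ is marked and $z_b=\nu(s_a,s_b)$, and $\chi(a,b)=0$
otherwise. Define
\begin{equation}
  w_\nu(a,b)=n^6(s_b-s_a)^2+n^3u(s_a,s_b)+2(s_b-s_a)(z_b-z_a)-\chi(a,b).
  \label{eq:hard}
\end{equation}
The third term creates the slack in \eqref{eq:monge} that the fourth term needs. Its
effect cancels at a vertex between two steps of equal length.

\begin{lemma}
\label{lem:hard}
The weights $w_\nu$ are Monge. Every optimal $k_{L,i}$-path follows the sites of
$\Pi_{L,i}$, and has $\chi(a,b)=1$ on each of its $\kappa$ marked steps.
\end{lemma}
\begin{proof}
Formula \eqref{eq:hard} makes sense for all pairs of vertices. By summing over a
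rectangle, it suffices to show that
\[
  \Delta=w_\nu(a,b)+w_\nu(a+1,b+1)-w_\nu(a,b+1)-w_\nu(a+1,b)\le0 .
\]
If $s_a=s_{a+1}$, only the third term contributes, and $\Delta=-2(s_{b+1}-s_b)\le0$. If
$s_a\ne s_{a+1}$ and $s_b=s_{b+1}$, the first two terms contribute $0$, the third
contributes $-2$, and the fourth at most $2$. In the remaining case the first term
contributes $-2n^6$. Since $|u|\le qP\le n^2$, the others contribute at most
$4n^5+4n+2$, which is less than $2n^6$.

Along any path from $0$ to $n$, the second terms sum to at most $n^5$ in absolute
value, and the last two to at most $3n^2$. As $n\ge P\ge192$, an optimal path first
minimizes the sum of the first terms, and then that of the second terms. By
Lemma~\ref{lem:skeleton} it follows the sites of $\Pi_{L,i}$. Once the sites are fixed,
the weight is a sum of functions of the individual ranks. At the right end $b$ of a
marked step, the third terms give $z_b$ the coefficient $2(L+1)-2(L+1)=0$. Only the
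term $-\chi$ depends on $z_b$, so $z_b$ must be the secret.
\end{proof}

The rest is a compression argument of a standard kind \cite{GT}.

\begin{Theorem}
\label{thm:lower}
Let $K\le n$ and $K\le A\le K^2/1200$. Every scheme for Monge graphs on $n+1$ vertices
with an index of $A$ bits has worst case query time $\Omega(K+n\sqrt{K/A})$ for some
$k\in[K/3,K]$. This holds even for integer weights of $O(\lg n)$ bits.
\end{Theorem}
\begin{proof}
Let $q=\lceil6\sqrt{A/K}\rceil\le7\sqrt{A/K}$. Then $K\ge24q^2$ and
$M\ge Kq^2/16\ge2A$. Writing the output takes $\Omega(K)$ time, which proves the
theorem if $t=\lfloor n/(Kq)\rfloor<100$. So assume $t\ge100$, and suppose that all
queries in $[K/3,K]$ make at most $T$ probes.

Consider the $t^M$ graphs $w_\nu$ and the $R$ queries $k_{L,i}$. By averaging, we can
fix the random bits so that, for at least a third of the graphs, at least half of these
queries are answered correctly. Call these graphs \emph{good}. Run the $R$ queries in a
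fixed order. After each one, if the reported path follows the right sites, also probe
its $\kappa$ edges on marked steps. This makes at most $Q=R(T+\kappa)$ probes in total.
Say that a probe \emph{discovers} a marked step if it is the first probe on that step
with $\chi=1$. By Lemma~\ref{lem:hard}, on a good graph there are at least
$d=\lceil M/2\rceil\ge A$ discoveries.

A good graph is determined by its index, the positions of the first $d$ discoveries in
the sequence of probes, and the other $M-d$ secrets. Indeed, the first two items let us
replay the run up to the $d$'th discovery. Only $\chi$ depends on $\nu$. On a step
discovered earlier we know the secret, and on any other marked step $\chi=1$ exactly at
the listed positions. The replay thus reveals $d$ of the secrets, and
\[
  \frac{t^M}{3}\le2^A\binom Qd t^{M-d}\le2^d\Bigl(\frac{eQ}{d}\Bigr)^dt^{M-d}.
\]
It follows that $Q\ge dt/(6e)\ge R\kappa t/(12e)$. Hence
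$T\ge\kappa(t/(12e)-1)=\Omega(Kt)=\Omega(n\sqrt{K/A})$.
\end{proof}

On these weights, $S$ words are $O(S\lg n)$ bits. For $A<K$ we may pad the index to $K$
bits, which gives the bound $\Omega(n)$. So, up to polylogarithmic factors, the best
query time for Monge costs with $S$ words is
\[
  k\quad\text{for }k\le\sqrt S,\qquad\qquad
  \min\{n,\ k+n\sqrt{k/S}\}\quad\text{for }k\ge C\sqrt{S\lg n},
\]
where $C$ is a constant and the lower bound is for the worst query within a factor of
three of $k$. Taking $K=\lceil\sqrt{1200A}\rceil$ shows that query time $O(k\tau)$ for
all $k$ requires $A=\Omega((n/\tau)^{4/3})$ bits. In particular, the exponent $4/3$ in
Theorem~\ref{thm:optimal} cannot be lowered in this model.

\section{The Number of Distinct Optimal Clusters}
\label{sec:count}
We return to unweighted $k$-Means. Choose one optimal clustering for each $k$. Together
they contain at most $2n^{3/2}$ distinct clusters, since there are at most $n^{3/2}$
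intervals of size at most $\sqrt n$, and each clustering has at most $\sqrt n$ larger
ones. We show that this simple bound is nearly attained.

Let $n$ be large, and put
\[
  N=\lfloor n/(4\ln n)\rfloor,\qquad Q=\lfloor\sqrt N\rfloor,\qquad
  \gamma=e^{1/N},\qquad x_j=\gamma^j\quad(j\in\Z).
\]
The input is $x_1,\dots,x_n$. Multiplying the penalty by $\gamma^2$ has the same effect
as shifting all indices by one. As the penalty grows, a pattern with many different
cluster sizes therefore slides along the input.

Let $\lambda^*=1/(2N^2)$. For $a\in\Z$ and $b>\max\{a,0\}$, cluster
$x_{a+1},\dots,x_b$ optimally under penalty $\lambda^*$. Let $f(a)$ be the last index
of the first cluster, taking the largest in case of ties, and let $\sigma(a)=f(a)-a$ be
the size of that cluster. If a cluster with at least two points ends at an index
$j\ge1$, then splitting off $x_j$ saves at least $(x_j-x_{j-1})^2/2>\lambda^*$. Thus
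all points of positive index are singletons. So $f$ does not depend on $b$, and
$\sigma(a)=1$ for $a\ge-1$.

By scaling, the corresponding map for the penalty $\gamma^{2t}\lambda^*$ is
$a\mapsto t+f(a-t)$. Hence for each integer $0\le t<n$ the iterates
\begin{equation}
  t+f^i(-t),\qquad i=0,1,2,\dots,
  \label{eq:orbit}
\end{equation}
taken until they reach $n$, are the boundaries of an optimal $k$-Means clustering of
the input for some $k$.

\begin{lemma}
\label{lem:pattern}
Let $t_0=\lceil n/2\rceil$.
\begin{enumerate}
\item[(a)] $f(a+1)-f(a)\in\{0,1\}$ for all $a$. In particular $\sigma$ is
nonincreasing.
\item[(b)] $\sigma(-t_0)\ge4Q$.
\item[(c)] If $\sigma(a)\le Q$, then $\sigma(f(a))\ge\sigma(a)-4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:monotone} for the reversed graph, $t+f(a-t)$ is nondecreasing in
both $a$ and $t$.

(b) Otherwise the first two clusters after $-t_0$ have fewer than $8Q$ points together,
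all in $(0,\gamma^{8Q-t_0}]$. Merging them costs at most
$8Q\gamma^{16Q-n}=O(Qn^{-4})$. This is less than $\lambda^*$, a contradiction.

(c) Let $s=\sigma(a)$ and $s'=\sigma(f(a))\le s$. By optimality, $x_{f(a)}$ is at least
as close to its own centroid as to the next one. After division by $x_{f(a)}$ this says
\[
  \frac1s\sum_{j=0}^{s-1}\bigl(1-e^{-j/N}\bigr)\le
  \frac1{s'}\sum_{j=1}^{s'}\bigl(e^{j/N}-1\bigr).
\]
Using $1-e^{-x}\ge x-x^2/2$ and $e^x-1\le x+x^2$ on $[0,1]$, we get
\[
  \frac{s-1}{2N}-\frac{s^2}{6N^2}\le\frac{s'+1}{2N}+\frac{s'^2}{N^2}.
\]
Since $s'^2\le s^2\le N$, this gives $s'\ge s-13/3$.
\end{proof}

\begin{Theorem}
\label{thm:count}
The points $x_1,\dots,x_n$ have a unique optimal $k$-Means clustering for every $k$.
These clusterings contain $\Omega(n^{3/2}/\sqrt{\lg n})$ distinct clusters.
\end{Theorem}
\begin{proof}
The cost of a partition into intervals $I$ is
$\sum_jx_j^2-\sum_I(\sum_{j\in I}\gamma^j)^2/|I|$, a polynomial in $\gamma$ with
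rational coefficients. Given two such partitions, consider the first clusters in which
they differ. These start at the same index $j$ and have different sizes, so the
coefficients of $\gamma^{2j}$ differ. Since $\gamma$ is transcendental, the costs
differ. This proves uniqueness.

Fix $4\le q<Q$, and let $z$ be the least integer with $\sigma(z)\le q$. By
Lemma~\ref{lem:pattern}, $-t_0<z\le-1$ and $\sigma(z-1)=q+1$. For $t_0\le t<n$, let
$i(t)$ be the least $i$ with $f^i(-t)\ge z$, and let $v(t)=f^{i(t)}(-t)$. Then
$z\le v(t)\le f(z-1)=z+q\le0$. Parts (a) and (c) give $q-3\le\sigma(v(t))\le q$. So the
clustering \eqref{eq:orbit} has a cluster with left boundary $y(t)=t+v(t)$ and size in
$[q-3,q]$.

We count the values of $y(t)$. By part (a), $f^i(-t-1)$ equals $f^i(-t)$ or
$f^i(-t)-1$. If $i(t+1)=i(t)$, then $y(t+1)-y(t)\in\{0,1\}$. Otherwise $v(t)=z$,
$i(t+1)=i(t)+1$ and $v(t+1)=f(z-1)$, so $y$ jumps by $q+1\le Q$. By parts (a) and (b),
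the iterates of $-(n-1)$ reach or pass $-t_0$ within $n/(8Q)+1$ steps. Since $f$ is
nondecreasing, the number of jumps is therefore $i(n-1)-i(t_0)\le n/(8Q)+1$.

In total $y$ increases by at least $n-1-t_0-q$, and the jumps account for at most
$n/8+Q$ of this. So $y$ takes at least $n/4$ distinct values. The choices
$q=4,8,12,\dots$ give disjoint ranges of sizes, and hence $\Omega(nQ)$ distinct
clusters.
\end{proof}

Any representation that spends a word on each distinct cluster therefore needs
$\Omega(n^{3/2}/\sqrt{\lg n})$ words. One example is a persistent copy of the trees
$T_1,\dots,T_n$ that records every change of parent. The structure of
Theorem~\ref{thm:optimal} is polynomially smaller, and still spends only constant time
per reported cluster.

\section*{Final Remarks}
We have determined, up to polylogarithmic factors, the trade-off between space and time
for reporting optimal clusterings under Monge costs. The data structures have not been
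implemented. Three questions remain open.
\begin{itemize}
\item Can the algebraic form of the $k$-Means cost be used to beat
Theorem~\ref{thm:lower}? We cannot rule out $O(n)$ space with $O(k)$ query time for
actual point sets.
\item Does linear space allow query time $O(\sqrt{nk})$, without logarithmic factors?
\item Can the factor $\sqrt{\lg n}$ in Theorem~\ref{thm:count} be removed?
\end{itemize}

\end{document}
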